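# Single-photon quantum filtering with a tunable beam splitter and Lagrangian mean curvature flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level atom driven by a single photon can be monitored by homodyne detectors placed behind a beam splitter. In this paper the beam splitter is tuned by feedback, and we ask on which sets of states the filter can be made to land at a given time. We consider $m$ identical ground-state atoms, one of which, chosen at random, receives the photon. The detectors have equal efficiency and the feedback has no delay. Under a mild condition on the pulse, the conditional state is a point of $\mathbb C^m$, and four results are obtained. 1) A real-analytic submanifold can be reached with positive probability if and only if it contains a Lagrangian submanifold. 2) A closed $m$-dimensional submanifold can be reached with certainty only if it is Lagrangian. If its mean curvature flow stays smooth and embedded up to time $\tau$, the detected fraction of the photon, the only further condition is that the flow passes through the origin at that time. 3) For one atom, the smooth Jordan curves that can be reached with certainty are classified without any assumption on the flow. A centrally symmetric curve qualifies exactly when it encloses area $\pi\tau$. 4) For two atoms, the closed surfaces of constant excitation that can be reached with certainty correspond to the smooth simple curves that bisect the area of a sphere.

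Keywords: quantum filtering; single-photon state; adaptive homodyne detection; Lagrangian submanifold; mean curvature flow

## 1 Introduction

A quantum filter turns a measurement record into the conditional state of an open system [1, 2]. For single-photon inputs, filters were obtained in [3] by cascading the system with an ancilla that emits the photon. Dong, Zhang and Amini [4] placed a general beam splitter and two detectors behind a two-level atom. Their simulations show that the spread of the trajectories depends on the measurement setting, although the master equation does not. This suggests using the beam splitter as an actuator. If it is retuned according to the records, where can the conditional state be forced to go?

Quantum trajectories are known to stay on deterministic manifolds in several models. Sarlette and Rouchon classified such manifolds for a qubit [5], and larger systems are treated by a Lie-algebraic criterion in [6]. There the measurement is given and the manifold is computed. With feedback, the basic example is Wiseman's adaptive phase measurement [7, 8]. For at most one photon, it reduces the record to one complex integral and keeps that integral on a circle. To our knowledge, the inverse problem of finding all manifolds that some adaptive measurement produces has not been considered.

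A related problem has been studied in stochastic control. Soner and Touzi [9] showed that steering a martingale onto a target is governed by mean curvature flow when the noise may act in any plane of a given dimension. Larsson and Ruf [10] constructed such martingales, in the weak sense, from the extinction point of a convex plane curve. Coulibaly-Pasquier [11] treated strictly convex hypersurfaces. A weak solution, however, need not be a function of the record. For the circle, Cox and Robinson [12] proved that the natural equation has no strong solution, and obtained a strong control from a theorem of Émery and Schachermayer [13].

In this paper, we study the inverse problem for the homodyne schemes of [4], and for their extension in which $m$ input ports each carry an atom. The filter reduces to a martingale in $\mathbb C^m$. Unitarity of the beam splitter imposes an uncertainty relation on its covariance, which is absent from [9] and brings in symplectic geometry. We characterize the real-analytic targets that can be reached with positive probability (Theorem 3.2). We also characterize the closed targets of minimal dimension that can be reached with certainty, provided their flow stays smooth and embedded (Theorem 3.1). This proviso is removed for one atom (Theorem 3.3) and for two atoms at constant excitation (Theorem 3.4). Every feedback law constructed below is a causal function of the records alone.

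Section 2 collects the facts needed from filtering and geometry. Section 3 solves the filter and derives the four theorems, and Section 4 concludes. One coupling argument is deferred to the Appendix.

*Notation.* We regard $\mathbb C^m$ as a real Euclidean space with $\langle v,v'\rangle=\mathrm{Re}(v^\dagger v')$. Submanifolds are nonempty, smooth and embedded, and their dimension is the real dimension. A submanifold is *closed* if it is compact, connected and without boundary. We write $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. The constant $C$ may change from line to line.

## 2 Preliminary

### 2.1 Quantum filtering

Consider a finite-dimensional system with Hamiltonian $H$, coupling operators $L_1,\dots,L_m$, identity scattering matrix and vacuum inputs. Its outputs and $n-m\ge0$ further vacuum fields enter a beam splitter $S_b\in U(n)$. The Q quadrature of each outgoing field is measured with efficiency $\varepsilon\in(0,1]$. Measuring P instead amounts to multiplying a row of $S_b$ by $-i$.

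Under the reference measure $\mathbb Q$, the record $Y=(Y_1,\dots,Y_n)$ is a standard Wiener process. A *feedback law* is a $U(n)$-valued process $S_b(t)$ that is predictable in the filtration of $Y$. Put
$$\tilde L_k=\sum_{j\le m}(S_b)_{kj}L_j,\qquad K=iH+\tfrac12\sum_jL_j^\dagger L_j .$$
The unnormalized conditional state is the solution of the linear stochastic master equation [1, 2]
$$d\varrho=\Big(-K\varrho-\varrho K^\dagger+\sum_jL_j\varrho L_j^\dagger\Big)dt+\sqrt\varepsilon\sum_k\big(\tilde L_k\varrho+\varrho\tilde L_k^\dagger\big)dY_k. \tag{1}$$
The physical probability of the records on $[0,T]$ is $d\mathbb P=\mathrm{Tr}[\varrho(T)]\,d\mathbb Q$.

### 2.2 Continuous-mode single-photon state

Let $\xi$ be a continuous pulse shape with $\int_0^\infty|\xi|^2=1$, and let $w(t)=\int_t^\infty|\xi|^2$. By [3], the input $|1_\xi\rangle$ may be replaced by the output of a vacuum-driven two-level ancilla. The ancilla starts in its upper state, and its coupling operator is $\lambda(t)=\xi(t)/\sqrt{w(t)}$ times its lowering operator.

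### 2.3 Lagrangian submanifolds

The symplectic form on $\mathbb C^m$ is $\langle iv,v'\rangle$. A real subspace $V$ is *coisotropic* if $iV^\perp\subset V$, which forces $\dim V\ge m$. It is *Lagrangian* if moreover $\dim V=m$. Equivalently, the vectors of an orthonormal basis of $V$ form a unitary matrix. The same terms apply to a submanifold when they hold for all its tangent spaces.

We use two standard facts [14]. A coisotropic submanifold is locally $\{y_1=\dots=y_k=0\}$ in Darboux coordinates, so it contains a Lagrangian submanifold. A closed Lagrangian submanifold has a Weinstein neighbourhood, symplectomorphic to a neighbourhood of the zero section of its cotangent bundle.

### 2.4 Mean curvature flow

The mean curvature flow $\Sigma_u=F(\Sigma,u)$ of a closed submanifold $\Sigma=\Sigma_0$ is normalized here as
$$\partial_uF=\tfrac12\vec H=\tfrac12\Delta_uF, \tag{2}$$
where $\Delta_u$ is the Laplacian of the induced metric. We call the flow *regular* on an interval if it is smooth and embedded there. The following results are known.

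**(F1)** The flow is unique and is regular for a short time. If $\Sigma$ is Lagrangian, so is $\Sigma_u$ [15].

**(F2)** For a smooth Jordan curve in $\mathbb C$ enclosing area $A$, the flow is regular on $[0,u_*)$ with $u_*=A/\pi$. As $u\uparrow u_*$, the curve shrinks to a point and its curvature satisfies $k\sqrt{u_*-u}\to1$ uniformly [16, 17].

**(F3)** Let a smooth simple closed curve $\gamma_r$ on the unit sphere move with normal velocity equal to its geodesic curvature $k$. It stays simple. Either it shrinks to a point at a finite $r$, or it exists for all $r$ and $k\to0$ uniformly [18].

We also need an elementary estimate. Let a closed curve on a surface move with normal velocity $qk$, where $q$ is constant. Parametrize it by $\mathbb T^1$ at constant speed, with the point $0$ moving normally. The tangential velocity then vanishes at $0$, and its arclength derivative is $q(k^2-\overline{k^2})$, where the bar denotes the mean over the curve. If $\ell$ is the length, it follows that
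$$|\text{velocity of the parametrization}|\le|q|\big(\max|k|+\ell\max k^2\big). \tag{3}$$

## 3 Quantum Filter with a Tunable Beam Splitter

In this section, each of the first $m$ input ports carries an atom $(I,\sqrt\kappa\,\sigma_j,0)$, initially in its ground state. One photon $|1_\xi\rangle$ is sent to a uniformly chosen atom, and the observer does not know which. The case $m=1$, $n=2$ contains the Q-Q and Q-P schemes for the atom simulated in [4]. The case $m=2$ also describes a V-type atom driven by an unpolarized photon. Except for Lemma 3.3, each result is stated at the end of its proof.

### 3.1 The extended system

Let $\mu_j$ be the lowering operator of the ancilla in front of atom $j$. The series product gives
$$L_j=\lambda\mu_j+\sqrt\kappa\,\sigma_j,\qquad K=\sum_j\Big(\tfrac12|\lambda|^2\mu_j^\dagger\mu_j+\tfrac\kappa2\sigma_j^\dagger\sigma_j+\sqrt\kappa\,\lambda\,\sigma_j^\dagger\mu_j\Big).$$
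Let $|g\rangle$ be the joint ground state, $|\!\uparrow_j\rangle=\mu_j^\dagger|g\rangle$ and $|e_j\rangle=\sigma_j^\dagger|g\rangle$. Then $\varrho(0)=\frac1m\sum_j|\!\uparrow_j\rangle\langle\uparrow_j\!|$. Define
$$\beta(t)=-\sqrt\kappa\int_0^te^{-\kappa(t-t')/2}\xi(t')\,dt',\qquad \eta=\xi+\sqrt\kappa\,\beta,\qquad s(t)=\varepsilon\int_0^t|\eta|^2 .$$
Here $\eta$ is the output pulse shape. We fix $T>0$ and put $\tau=s(T)$, the fraction of the photon detected by time $T$.

**Assumption 3.1.** Throughout, $w(T)>0$, $\beta(T)\ne0$, and $\eta\neq0$ almost everywhere on $[0,T]$.

Gaussian and decaying exponential pulses satisfy this for every $T$, since $\xi>0$ and $\eta$ is analytic with $\eta(0)\ne0$.

The vectors $\phi_j=\sqrt w\,|\!\uparrow_j\rangle+\beta|e_j\rangle$ satisfy
$$\dot\phi_j=-K\phi_j,\qquad L_l\phi_j=\delta_{lj}\,\eta|g\rangle,\qquad \|\phi_j\|^2=1-s/\varepsilon .$$
In particular $0<\tau<1$. Set
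$$Z_j=\sqrt\varepsilon\int_0^t\eta\sum_k(S_b)_{kj}\,dY_k,\qquad \psi_j=\phi_j+Z_j|g\rangle .$$
Then $d\psi_j=-K\psi_j\,dt+\sqrt\varepsilon\sum_k\tilde L_k\psi_j\,dY_k$. By the Itô rule, the solution of (1) is
$$\varrho=\frac1m\sum_j\psi_j\psi_j^\dagger+\frac{1-\varepsilon}{\varepsilon}\,s\,|g\rangle\langle g|,\qquad \mathrm{Tr}\,\varrho=1-s+\frac{|Z|^2}m. \tag{4}$$

From now on we use $s\in[0,\tau]$ as the clock. In this clock, $W=\int\sqrt\varepsilon\,|\eta|\,dY$ is a standard $\mathbb Q$-Wiener process. It generates the filtration $(\mathcal F_s)$ of the records. The $m\times n$ matrix $U_{jk}=(\eta/|\eta|)(S_b)_{kj}$ has orthonormal rows. Conversely, the Gram–Schmidt procedure completes any predictable matrix with orthonormal rows to a feedback law. Tracing out the ancillas in (4) gives the following description.

**Proposition 3.1.** *The processes $Z$ produced by feedback laws are exactly*
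$$Z_s=\int_0^sU\,dW,\qquad U\ \text{predictable},\quad UU^\dagger=I_m. \tag{5}$$
*The conditional state of the atoms at time $T$ is $\rho(Z_\tau)$, where, with $\beta=\beta(T)$,*
$$\rho(z)=\frac{\frac1m\sum_j\big(\beta|e_j\rangle+z_j|g\rangle\big)\big(\beta|e_j\rangle+z_j|g\rangle\big)^\dagger+(1-\tau-|\beta|^2)|g\rangle\langle g|}{1-\tau+|z|^2/m}.$$
*Moreover $d\mathbb P/d\mathbb Q=1-\tau+|Z_\tau|^2/m$, so $\mathbb P$ and $\mathbb Q$ have the same null sets.*

The total excitation probability $P_e$ and the atomic dipoles satisfy
$$P_e=\frac{|\beta|^2}{1-\tau+|z|^2/m},\qquad z_j=m\beta\,\frac{\mathrm{Tr}[\rho(z)\sigma_j^\dagger]}{P_e}. \tag{6}$$
Hence $z\mapsto\rho(z)$ is an embedding, and sets of possible conditional states can be identified with subsets of $\mathbb C^m$. For $m=1$, $z/\beta$ is the projection of the Bloch vector from the ground state onto the equatorial plane.

**Definition 1.** A Borel set $M\subset\mathbb C^m$ is *heraldable* if some feedback law gives $\mathbb P(Z_\tau\in M)>0$. It is *attainable* if some feedback law gives $\mathbb P(Z_\tau\in M)=1$.

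Both notions depend only on null sets, so we work under $\mathbb Q$.

### 3.2 An uncertainty relation for the filter

Let $a_s\,ds$ be the quadratic covariation of $Z$ as a process in $\mathbb R^{2m}$. By (5), $\langle v,av\rangle=|\mathrm{Re}(v^\dagger U)|^2$ and $\langle iv,a\,iv\rangle=|\mathrm{Im}(v^\dagger U)|^2$. Thus $a_s$ lies in the compact convex set $\mathcal A$ of real symmetric matrices $a\ge0$ with
$$\langle v,av\rangle+\langle iv,a\,iv\rangle=|v|^2\quad\text{for all }v .$$
Every $a\in\mathcal A$ has $a\le I$ and $\mathrm{Tr}\,a=m$. Polarization gives $\langle iv,v'\rangle=\langle iv,av'\rangle-\langle v,a\,iv'\rangle$. For unit vectors $v,v'$, the Cauchy–Schwarz inequality then yields
$$|\langle iv,v'\rangle|\le\langle v,av\rangle^{1/2}+\langle v',av'\rangle^{1/2}. \tag{7}$$

Let $M$ be a submanifold that is not coisotropic at $z_0$. There are unit normals $v,v'$ at $z_0$ with $c=|\langle iv,v'\rangle|>0$. Choose a neighbourhood $N$ of $z_0$ in $M$ so small that
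$$\max\big\{\langle v,z-z'\rangle^2,\langle v',z-z'\rangle^2\big\}\le\frac{c^2}{8m}|z-z'|^2,\qquad z,z'\in N. \tag{8}$$

Fix $s<\tau$ and put $q_s=\mathbb Q(Z_\tau\notin N\mid\mathcal F_s)$. The conditional law of $(Z_\tau-Z_s)/\sqrt{\tau-s}$ has mean zero, and its covariance lies in $\mathcal A$ by convexity. By the Burkholder–Davis–Gundy inequality, its fourth moment is at most a constant $C_4$ depending only on $m$.

Take two independent samples $R,R'$ from this law. By (7), the variance in one of the directions $v,v'$, say $v$, is at least $c^2/4$. Outside an event of probability at most $2q_s$, both samples correspond to points of $N$, and (8) applies to $R-R'$. Using the Cauchy–Schwarz inequality on the exceptional event, we get
$$\frac{c^2}2\le\mathbb E\langle v,R-R'\rangle^2\le\frac{c^2}{8m}\cdot2m+(32C_4q_s)^{1/2}.$$
So $q_s\ge c^4/(512C_4)$ for every $s<\tau$.

Since $Z$ is continuous, Lévy's zero–one law gives $q_s\to\mathbf 1_{\{Z_\tau\notin N\}}$ as $s\uparrow\tau$. Therefore $\mathbb Q(Z_\tau\in N)=0$. Countably many such sets $N$ cover the non-coisotropic points, and $\tau$ may be replaced by any earlier positive time. This proves the following lemma.

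**Lemma 3.1.** *Fix a feedback law, a submanifold $M$ and $s\in(0,\tau]$. Almost surely on $\{Z_s\in M\}$, the tangent space of $M$ at $Z_s$ is coisotropic. In particular, $\mathbb Q(Z_s\in M)=0$ if $\dim M<m$.*

### 3.3 Targets reached with certainty

Let $\Sigma$ be a closed submanifold of the least possible dimension $m$. Suppose that its flow is regular on $[0,u_1]$, where $0<u_1\le\tau$, and put $s_1=\tau-u_1$. Let $\Pi(s,z)$ be the orthogonal projection onto the tangent space of $\Sigma_{\tau-s}$ at $z$.

#### 3.3.1 Brownian motion on the flow

Let $X$ be the diffusion on $\Sigma$ with generator $\frac12\Delta_{\tau-s}$, $s\ge s_1$. By (2), $F(X_s,\tau-s)$ is a martingale with covariance $\Pi$. We call it *Brownian motion on the flow*, as in [9, 11]. Its transition densities are strictly positive, because the generator is elliptic and $\Sigma$ is closed.

Any continuous martingale that stays on $\Sigma_{\tau-s}$ and has covariance $\Pi$ has the law of this process, given its starting point. Indeed, extend $\Pi$ to a smooth compactly supported matrix function. Both processes then solve the martingale problem of one stochastic differential equation with Lipschitz coefficients.

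If $\Sigma$ is Lagrangian, this motion can be produced by feedback. Let $W'$ denote the first $m$ components of $W$. In a chart with a smooth orthonormal frame $f_j(s,x)$, construct $X$ as the strong solution of
$$dX=\sum_jf_j\,dW'_j+f_0\,ds,$$
where the smooth drift $f_0$ makes the generator $\frac12\Delta_{\tau-s}$. Use finitely many charts, and change chart only after $X$ has moved a fixed distance. The coefficients are bounded, so the switching times do not accumulate. Then $Z=F(X,\tau-s)$ satisfies $dZ=E\,dW'$, where the columns of $E$ form an orthonormal tangent frame. By (F1), $E$ is unitary, so $U=(E,0)$ is admissible in (5).

#### 3.3.2 Confinement

We now show that there is no other way to attain $\Sigma$. The squared-distance argument is adapted from [9, 19].

Let $\delta(u,z)=\mathrm{dist}(z,\Sigma_u)$ and $\varphi=\delta^2/2$. For small $r_0$, the function $\varphi$ is smooth on the tube $\{\delta\le r_0\}$, $0\le u\le u_1$. Write $z=p+\delta\nu$, where $p$ is the nearest point of $\Sigma_u$ and $\nu$ is a unit normal. Let $k_1,\dots,k_m$ be the principal curvatures at $p$ in the direction $\nu$. Then
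$$\partial_u\varphi=-\tfrac12\delta\langle\vec H,\nu\rangle=-\tfrac12\delta\sum_jk_j .$$
The Hessian $D^2\varphi$ is the identity on the normal space at $p$, and has eigenvalues $-\delta k_j/(1-\delta k_j)$ on the tangent space [19]. We take $r_0$ so small that $|\delta k_j|\le\frac12$.

For $a\in\mathcal A$ we have $0\le a\le I$ and $\mathrm{Tr}\,a=m$. Hence $\mathrm{Tr}(aD^2\varphi)$ is at least the sum of the $m$ smallest eigenvalues, and
$$\mathcal L_a\varphi:=-\partial_u\varphi+\tfrac12\mathrm{Tr}(aD^2\varphi)\ge-\varphi\sum_j\frac{k_j^2}{1-\delta k_j}\ge-C\varphi. \tag{9}$$

Let $\chi$ be smooth and nondecreasing, equal to the identity near $0$, and constant on $[r_0^2/4,\infty)$. Put $\Phi=\chi(\varphi)$. Then $\mathcal L_a\Phi\ge-C\Phi$ everywhere. Near $\Sigma_u$ this is (9), and elsewhere $\Phi$ is bounded away from zero and has bounded derivatives.

Thus $e^{Cs}\Phi(\tau-s,Z_s)$ is a bounded nonnegative submartingale on $[s_1,\tau]$. If $Z_\tau\in\Sigma$ almost surely, its terminal value is zero, so it vanishes identically. This means $Z_s\in\Sigma_{\tau-s}$. The drift of $\Phi(\tau-s,Z_s)$ must then vanish too, which says $\mathrm{Tr}[a_s(I-\Pi)]=0$. Together with $0\le a_s\le I$ and $\mathrm{Tr}\,a_s=m$, this gives $a_s=\Pi$ for almost every $s$. We have obtained the following lemma.

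**Lemma 3.2.** *Let $\Sigma$ be closed and $m$-dimensional, with regular flow on $[0,u_1]$, $0<u_1\le\tau$. If a feedback law attains $\Sigma$, then on $[\tau-u_1,\tau]$ we have $Z_s\in\Sigma_{\tau-s}$, and $Z$ is Brownian motion on the flow.*

By (F1), the lemma always applies for some $u_1>0$. So the law of $Z_\tau$ charges every nonempty open subset of an attained $\Sigma$. The non-Lagrangian points form an open set, which is null by Lemma 3.1 and hence empty. If $u_1=\tau$ is allowed, Lemma 3.2 also gives $0=Z_0\in\Sigma_\tau$. Subsection 3.3.1 supplies the converse, and the first theorem follows.

**Theorem 3.1.** *Let $\Sigma\subset\mathbb C^m$ be a closed $m$-dimensional submanifold.*

1. *If $\Sigma$ is attainable, it is Lagrangian.*
2. *Suppose that the flow of $\Sigma$ is regular on $[0,\tau]$. Then $\Sigma$ is attainable if and only if it is Lagrangian and $0\in\Sigma_\tau$. All feedback laws that attain it give the same law of $Z$.*

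### 3.4 Targets reached with positive probability

We first show that every Lagrangian submanifold $\Lambda$, however small, is heraldable.

Take $z_0\in\Lambda$. By a unitary map and a translation, move a product of $m$ circles so that it is tangent to $\Lambda$ at $z_0$. In a Weinstein neighbourhood of this torus, $\Lambda$ is locally the graph of $df$, with $f(x)=O(|x|^3)$ in coordinates centred at $z_0$. Multiply $f$ by a cutoff at a sufficiently small scale. The graph of the new differential is a closed Lagrangian submanifold $\Sigma$ that shares an open piece with $\Lambda$. Choose $u_1<\tau$, $s_1$ and $r_0$ for $\Sigma$ as in Subsection 3.3. The feedback law has three stages.

*Stage 1.* Use $U=(I,0)$ on the first half of $[0,s_1]$ and $U=(iI,0)$ on the second half. Then $Z_{s_1}$ is a nondegenerate Gaussian vector. With positive probability, its distance from $\Sigma_{u_1}$ lies in $(0,r_0/4)$.

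*Stage 2.* While $0<\delta(\tau-s,Z_s)<r_0$, let $V_p$ be the tangent space of $\Sigma_{\tau-s}$ at the nearest point. It is Lagrangian, so $i\nu\in V_p$, and
$$V=\mathbb R\nu\oplus\big(V_p\cap(i\nu)^\perp\big)$$
is a Lagrangian plane depending smoothly on $(s,z)$. Use $U=(E,0)$, where $E$ is an orthonormal frame of $V$. Local frames are patched as before on each set $\{\delta\ge1/l\}$, $l\in\mathbb N$.

Since $D^2\varphi=\delta D^2\delta+\nu\nu^T$, the Hessian $D^2\delta$ vanishes on $\nu$ and is bounded on $V_p$. The derivative $\partial_u\delta$ is also bounded. As $\nu\in V$, it follows that
$$d\delta=dB+b_s\,ds,\qquad |b_s|\le C,$$
where $B$ is a standard Brownian motion started at time $s_1$. Choose $u_2\in(0,u_1)$ with $Cu_2<r_0/4$. With positive probability, $B$ reaches $-r_0/2$ before $r_0/4$ and within time $u_2$. On this event, $\delta$ reaches $0$ before $r_0$ and before time $\tau$.

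*Stage 3.* From that moment, use Brownian motion on the flow. It ends in the open piece shared with $\Lambda$ with positive probability. If a stage fails, the feedback law is continued arbitrarily.

For the converse, let $M$ be a real-analytic submanifold that some feedback law hits with positive probability. Among the connected analytic submanifolds of $M$ that this law hits with positive probability, choose $M'$ of least dimension. Let $f(z)$ be the squared norm of the symplectic form restricted to the normal space of $M'$ at $z$. This function is analytic and vanishes exactly at the coisotropic points. By Lemma 3.1, $\{f=0\}$ is hit with positive probability.

Suppose $f\not\equiv0$. Then each zero has finite order, so in a chart it lies in a set $\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}$. Thus countably many connected analytic hypersurfaces of $M'$ cover $\{f=0\}$. One of them is hit with positive probability, contrary to minimality. Hence $M'$ is coisotropic and contains a Lagrangian submanifold. The two directions together give the second theorem.

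**Theorem 3.2.** *Every Lagrangian submanifold of $\mathbb C^m$ is heraldable. A real-analytic submanifold of any dimension is heraldable if and only if it contains a Lagrangian submanifold.*

In particular, no single state is heraldable, and neither is any complex submanifold of positive codimension. For two atoms, the condition $z_2=0$ holds with probability zero under every feedback law. The plane $\mathbb R^2$ has the same dimension and is attained by $U=(I,0)$.

### 3.5 One atom

The smallest attainable curves collapse exactly at $u=\tau$, so Theorem 3.1 does not cover them. There is then no tangent line along which to start the feedback. The next lemma, proved in the Appendix, overcomes this.

**Lemma 3.3.** *Let $\Sigma$ be a closed Lagrangian submanifold whose flow is regular on $[0,\tau)$. Let $G:(0,\tau]\times\mathbb T^m\to\mathbb C^m$ be smooth, with $G(s,\cdot)$ a diffeomorphism onto $\Sigma_{\tau-s}$. Suppose that the matrix $\mathsf g(s)$ of the induced metric does not depend on the point of $\mathbb T^m$, and that*
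$$C^{-1}sI\le\mathsf g(s)\le CsI,\qquad |G|+s|\partial_sG|\le C\sqrt s. \tag{10}$$
*Then $\Sigma$ is attainable, and all feedback laws that attain it give the same law of $Z$.*

Let $m=1$, so that every curve is Lagrangian. Let $\Gamma$ be a smooth Jordan curve enclosing area $A$. Put $u_*=A/\pi$, and let $\Gamma_{u_*}=\{z_*\}$ be the extinction point in (F2).

If $u_*>\tau$, Theorem 3.1 applies. If $u_*\le\tau$ and $\Gamma$ is attained, Lemma 3.2 and continuity give $Z_{\tau-u_*}=z_*$ almost surely. By Lemma 3.1, this is possible only if $u_*=\tau$ and $z_*=0$.

In that case, let $G(s,\cdot)$ be the constant-speed parametrization of $\Gamma_{\tau-s}$ from Subsection 2.4. By (F2), $|k|\le C/\sqrt s$, and the length $\ell$ is comparable to $\sqrt s$ because the total curvature is $2\pi$. The curve encloses $z_*=0$, so $|G|\le\ell$. Since $\mathsf g=\ell^2$, estimate (3) gives (10), and Lemma 3.3 applies. The classification is therefore complete.

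**Theorem 3.3.** *For one atom and any number of homodyne detectors, a smooth Jordan curve $\Gamma$ is attainable if and only if it encloses area at least $\pi\tau$ and $0\in\Gamma_\tau$. The law of $Z$ is then determined by $\Gamma$.*

The flow commutes with translations, and it reduces the squared radius of a circle at unit rate. If $\Gamma=-\Gamma$, then $\Gamma_u=-\Gamma_u$ and $z_*=0$. A smooth Jordan curve with this symmetry cannot contain $0$, since $z\mapsto-z$ would then exchange its inside and outside. These observations give the following corollary.

**Corollary 3.1.** *Let $m=1$.*

1. *A smooth Jordan curve has an attainable translate if and only if it encloses area at least $\pi\tau$.*
2. *The circle with centre $z_0$ and radius $R$ is attainable if and only if $R^2=|z_0|^2+\tau$.*
3. *A smooth Jordan curve symmetric about $0$, convex or not, is attainable if and only if it encloses area exactly $\pi\tau$.*

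The circle $|z|^2=\tau$ is the one produced by the phase measurement of [7].

### 3.6 Two atoms

Let $m=2$. The Hopf map
$$h(z)=|z|^{-2}\big(2\,\mathrm{Re}\,\bar z_1z_2,\ 2\,\mathrm{Im}\,\bar z_1z_2,\ |z_1|^2-|z_2|^2\big)\in S^2$$
records, by (6), the ratio of the two dipoles. For a smooth simple closed curve $\gamma\subset S^2$, the *Hopf torus*
$$\Sigma(\gamma,R)=\{z:\ |z|=R,\ h(z)\in\gamma\}$$
is Lagrangian. The flow of these tori was determined by Castro, Lerma and Miquel [20, Lemma 3.1]. In the normalization (2), the flow of $\Sigma(\gamma,\sqrt{2\tau})$ is
$$\Sigma_{\tau-s}=\Sigma(\gamma_r,\sqrt{2s}),\qquad r=\log(\tau/s), \tag{11}$$
with $\gamma_r$ as in (F3). By the Gauss–Bonnet formula, the area $A(r)$ on one side of $\gamma_r$ obeys $A'=A-2\pi$.

Let $\Sigma$ be an attainable closed surface on which $P_e$ is constant. By (6), $|z|$ is constant on $\Sigma$, and $\mathbb E_{\mathbb Q}|Z_\tau|^2=2\tau$ fixes its value. The position vector $z$ is normal to $\Sigma$, so $iz$ is tangent by Theorem 3.1. Thus $\Sigma$ is invariant under $z\mapsto e^{i\theta}z$, and $\Sigma=\Sigma(\gamma,\sqrt{2\tau})$ for some $\gamma$.

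Suppose $A(0)\ne2\pi$. Then $A(r)$ cannot stay in $(0,4\pi)$ forever, so $\gamma_r$ shrinks to a point at a finite $r_*$. By Lemma 3.2 and (11), $Z_s$ lies on one fixed circle at the positive time $s=\tau e^{-r_*}$. This contradicts Lemma 3.1.

Conversely, suppose $A(0)=2\pi$. Then $A\equiv2\pi$, so $\gamma_r$ cannot shrink to a point. By (F3), it exists for all $r$ with bounded curvature. Its length $\ell(r)$ is nonincreasing, and is at least $2\pi$ by the isoperimetric inequality. By (3), its constant-speed parametrization $\gamma_r(y)$ has bounded $\partial_r\gamma_r$.

Lift $\gamma_r(y)$ to a unit vector $c(r,y)\in\mathbb C^2$ that is horizontal in $y$, meaning $\langle\partial_yc,ic\rangle=0$. Choose the lift so that $r\mapsto c(r,0)$ is also horizontal. The Hopf map doubles horizontal lengths, and its holonomy angle is half the enclosed area [21]. Hence $|\partial_yc|=\ell/2$ and $c(r,y+1)=-c(r,y)$.

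The horizontal part of $\partial_rc$ has length $|\partial_r\gamma_r|/2$, which is bounded. The vertical part $\vartheta=\langle\partial_rc,ic\rangle$ vanishes at $y=0$. Differentiating the horizontality condition in $r$ gives
$$\partial_y\vartheta=2\langle\partial_rc,i\,\partial_yc\rangle .$$
This is bounded because $i\,\partial_yc$ is horizontal. So $\partial_rc$ is bounded.

The map
$$G(s,x,y)=\sqrt{2s}\,e^{2\pi ix+\pi iy}\,c\big(\log(\tau/s),y\big)$$
parametrizes (11) by $\mathbb T^2$, with induced metric
$$\mathsf g=2s\big[(2\pi\,dx+\pi\,dy)^2+\tfrac14\ell^2dy^2\big].$$
The bounds on $\ell$ and $\partial_rc$ give (10), so Lemma 3.3 applies. Finally, $|Z_s|^2=2s$ along the flow, so $\mathrm{Tr}\,\varrho=1$ in (4). We arrive at the last theorem.

**Theorem 3.4.** *For two atoms, a closed surface on which $P_e$ is constant is attainable if and only if it equals $\Sigma(\gamma,\sqrt{2\tau})$, where $\gamma$ is a smooth simple closed curve dividing $S^2$ into two parts of equal area. The law of $Z$ is then determined by $\gamma$. Almost every trajectory has the master-equation excitation probability $|\beta(t)|^2$ for all $t\le T$.*

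### 3.7 Examples and remarks

**Example 3.1.** Take one atom, $\xi(t)=\sqrt\kappa\,e^{-\kappa t/2}$ and $T=2/\kappa$. Then $|\beta|^2=4e^{-2}$ and $\tau=\varepsilon(1-5e^{-2})$. In the projected Bloch coordinate $z/\beta$, a centred ellipse is attainable exactly when the product of its semi-axes is $\varepsilon(e^2-5)/4\approx0.597\,\varepsilon$. Its eccentricity and orientation are arbitrary.

**Example 3.2.** Take two atoms and a tennis-ball curve $x_3=q(x_1^2-x_2^2)$ on $S^2$. The isometry $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$ exchanges its two sides. For every $q\in\mathbb R$, feedback can therefore put the dipole ratio on this curve with certainty while $P_e$ stays deterministic.

**Remark 3.1.** The obstructions in Theorems 3.1, 3.3 and 3.4 survive approximation. Their proofs use only that $Z$ is a continuous martingale started at $0$ with covariance in $\mathcal A$. The laws of such martingales form a weakly compact set, by the fourth-moment bound and because $\mathcal A$ is compact and convex. Also $d\mathbb P/d\mathbb Q\ge1-\tau$. So if $\Sigma$ violates one of the necessary conditions, there is $\delta_0>0$ such that $\mathbb P(\mathrm{dist}(Z_\tau,\Sigma)>\delta_0)\ge\delta_0$ for every feedback law.

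**Remark 3.2.** When $n=m$, no closed $m$-dimensional target can be attained unless the global phase of the beam splitter is fed back. By Lemma 3.2, the columns of $U$ form a tangent frame for almost every $s$ near $\tau$. Hence $(\det U)^2=e^{2i\theta(Z_s)}$, where $\theta$ is the Lagrangian angle. If $\det S_b$ were nonrandom, $\theta$ would be constant on $\Sigma_{\tau-s}$, because $Z_s$ has full support. Then $\vec H=i\nabla\theta=0$ [22], which is impossible for a closed submanifold of $\mathbb C^m$.

**Remark 3.3.** The restriction to homodyne detection is essential. If all outputs go to photon counters, no click occurs with probability $1-\tau$, and the state is then $\rho(0)$. Lemma 3.1 shows that no homodyne feedback law produces this state with positive probability.

## 4 Conclusions

For the single-photon model considered here, the states that a tunable beam splitter can prepare are governed by symplectic geometry and mean curvature flow. An analytic target can be heralded exactly when it contains a Lagrangian submanifold. A closed target of minimal dimension with regular flow can be attained exactly when it is Lagrangian and its flow meets the origin at time $\tau$. For Jordan curves, and for two-atom surfaces of constant excitation, the singular cases have also been settled.

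For general targets with $m\ge2$, we have not determined what happens when the flow becomes singular or ceases to be embedded by time $\tau$. Mixed homodyne and photon-counting measurements, feedback delay and multi-photon inputs also remain open.

## References

[1] A. Barchielli, A. S. Holevo. Constructing quantum measurement processes via classical stochastic calculus. *Stochastic Process. Appl.* 58 (1995), 293–317.

[2] A. Barchielli, M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time.* Springer, 2009.

[3] J. E. Gough, M. R. James, H. I. Nurdin, J. Combes. Quantum filtering for systems driven by fields in single-photon states or superposition of coherent states. *Phys. Rev. A* 86 (2012), 043819.

[4] Z. Dong, G. Zhang, N. H. Amini. Single-photon quantum filtering with multiple measurements. arXiv:1801.03267.

[5] A. Sarlette, P. Rouchon. Deterministic submanifolds and analytic solution of the stochastic differential master equation describing a qubit. arXiv:1603.05402.

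[6] A. Sarlette, C. Elouard, P. Rouchon. Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems. arXiv:2503.08296.

[7] H. M. Wiseman. Adaptive phase measurements of optical modes: going beyond the marginal Q distribution. *Phys. Rev. Lett.* 75 (1995), 4587–4590.

[8] T. C. Ralph, A. P. Lund, H. M. Wiseman. Adaptive phase measurements in linear optical quantum computation. arXiv:quant-ph/0507192.

[9] H. M. Soner, N. Touzi. A stochastic representation for mean curvature type geometric flows. *Ann. Probab.* 31 (2003), 1145–1165.

[10] M. Larsson, J. Ruf. Relative arbitrage: sharp time horizons and motion by curvature. *Math. Finance* 31 (2021), 885–906.

[11] K. A. Coulibaly-Pasquier. Some stochastic process without birth, linked to the mean curvature flow. arXiv:0909.3359.

[12] A. M. G. Cox, B. A. Robinson. SDEs with no strong solution arising from a problem of stochastic control. arXiv:2205.02519.

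[13] M. Émery, W. Schachermayer. A remark on Tsirelson's stochastic differential equation. *Séminaire de Probabilités XXXIII*, Springer, 1999, 291–303.

[14] D. McDuff, D. Salamon. *Introduction to Symplectic Topology.* 3rd ed., Oxford University Press, 2017.

[15] K. Smoczyk. Mean curvature flow in higher codimension: introduction and survey. In *Global Differential Geometry*, Springer, 2012, 231–274.

[16] M. Gage, R. S. Hamilton. The heat equation shrinking convex plane curves. *J. Differential Geom.* 23 (1986), 69–96.

[17] M. A. Grayson. The heat equation shrinks embedded plane curves to round points. *J. Differential Geom.* 26 (1987), 285–314.

[18] M. A. Grayson. Shortening embedded curves. *Ann. of Math.* 129 (1989), 71–111.

[19] L. Ambrosio, H. M. Soner. Level set approach to mean curvature flow in arbitrary codimension. *J. Differential Geom.* 43 (1996), 693–737.

[20] I. Castro, A. M. Lerma, V. Miquel. Evolution by mean curvature flow of Lagrangian spherical surfaces in complex Euclidean plane. arXiv:1603.03229.

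[21] U. Pinkall. Hopf tori in $S^3$. *Invent. Math.* 81 (1985), 379–386.

[22] R. Harvey, H. B. Lawson. Calibrated geometries. *Acta Math.* 148 (1982), 47–157.

[23] T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14 (1986), 860–872.

## 5 Appendix

**Proof of Lemma 3.3.** We start diffusions at earlier and earlier times and make each merge with the previous one. This follows the idea used for the circle in [13], with the reflection coupling of [23].

Write $\partial_sG=-\frac12\vec H+DG\,b$, where $b(s,\cdot)$ is a smooth vector field on $\mathbb T^m$. By (10), $|b|\le C/s$. For a predictable orthogonal matrix $O$, consider
$$dX=\mathsf g^{-1/2}O\,dW'-b(s,X)\,ds. \tag{12}$$
Since $\mathsf g$ is constant in space, $\sum_{j,l}\mathsf g^{jl}\partial_j\partial_lG=\vec H$. The Itô rule gives
$$dG(s,X_s)=E\,dW',\qquad E=DG\,\mathsf g^{-1/2}O. \tag{13}$$
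The columns of $E$ form an orthonormal basis of a Lagrangian plane, so $E$ is unitary.

*Coupling.* Let $(X,O)$ be an adapted solution of (12) on $[s_0,2s_0]\subset(0,\tau]$, and let $X'_{s_0}\neq X_{s_0}$ be an $\mathcal F_{s_0}$-measurable starting point. Lift $X'_{s_0}-X_{s_0}$ to $R_{s_0}\in\mathbb R^m$ with $|R_{s_0}|\le\sqrt m$. Let $X'=X+R$ solve (12) with
$$O'=(I-2\mathbf e\mathbf e^T)O,\qquad \mathbf e=\mathsf g^{1/2}R/|\mathsf g^{1/2}R| .$$
The coefficients are bounded, and locally Lipschitz for $R\ne0$. So there is an adapted solution until $R$ reaches $0$. From then on put $X'=X$ and $O'=O$.

The noise in $R$ is parallel to $R$, so $|R|$ has no Itô correction:
$$d|R|=-\frac{2|R|}{|\mathsf g^{1/2}R|}\,dB+\tilde b\,ds,\qquad |\tilde b|\le C/s ,$$
where $B$ is a standard Brownian motion. Over $[s_0,2s_0]$, the total drift is at most a constant $C_1$. By (10), the quadratic variation grows at rate at least $4/(Cs)$, and this rate integrates to a constant $c_1>0$. Neither constant depends on $s_0$.

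Let $p>0$ be the probability that a standard Brownian motion reaches $-(\sqrt m+C_1)$ by time $c_1$. By the Dambis–Dubins–Schwarz theorem, $X'$ and $X$ merge by time $2s_0$ with conditional probability at least $p$. Repeating on successive dyadic intervals, we obtain
$$\mathbb Q(\text{no merging by time }2^ls_0)\le(1-p)^l. \tag{14}$$

*Existence.* Put $t_k=2^{-k^2}\tau$. Let $(X^1,O^1)$ solve (12) from $0\in\mathbb T^m$ at time $t_1$, with $O^1=I$. Given $(X^k,O^k)$, start $X^{k+1}$ from $0$ at time $t_{k+1}$. Use $O^{k+1}=I$ until $t_k$, and couple $X^{k+1}$ to $X^k$ afterwards. All these processes are adapted to $W'$.

For $k\ge2$, (14) shows that the two pairs agree on $(t_{k-1},\tau]$ except with probability at most $(1-p)^{2k-1}$. By the Borel–Cantelli lemma, $(X^k,O^k)$ is almost surely eventually constant on each $[s,\tau]$ with $s>0$. The limit $X$ is adapted, the limit $O$ is predictable, and they solve (12) on $(0,\tau]$.

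By (10), $G(s,X_s)\to0$ as $s\downarrow0$. Hence (13) gives
$$G(s,X_s)=\int_0^sE\,dW' .$$
So $U=(E,0)$ defines a feedback law with $Z_\tau\in\Sigma$.

*Uniqueness.* By Lemma 3.2, under any feedback law that attains $\Sigma$, the process $Z$ is Brownian motion on the flow on each $[s,\tau]$ with $s>0$. Given its starting point, it therefore has the law of $G(\cdot,X)$ for a solution of (12). Take two such feedback laws, and couple the corresponding diffusions from time $2^{-l}s$. By (14), the two laws of $Z$ on $[s,\tau]$ differ in total variation by at most $(1-p)^l$. Letting $l\to\infty$ and then $s\downarrow0$ shows that they agree under $\mathbb Q$. They also agree under $\mathbb P$, whose density is a function of $Z_\tau$. ∎
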